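# Detecting long memory from the exceedance times of heavy-tailed linear time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many exceedances of a high threshold are needed before their times alone reveal that a heavy-tailed linear time series has long memory. For regularly decreasing coefficients, memory parameter $d$, tail index $\nu>1$ and sample size $n$, the answer is $n^\theta$, where
$$\theta=\min\Big\{\frac{1-d}{2-d},\ 1-\frac{2\nu d}{\nu+2}\Big\}.$$
Below this order, the exceedance times are asymptotically indistinguishable in total variation from those of a short memory linear time series. Above it, an explicit test is consistent. The first exponent comes from a new form of hidden regular variation. If $p$ is the exceedance probability, an excursion is interrupted and resumed with probability of exact order $p^{2-d}$, whatever the tail index and the number of interruptions. Under short memory this probability is $O(p^2)$. We prove the corresponding law of large numbers for deterministic and random thresholds, and obtain a consistent estimator of $d$ that uses only the times of the largest observations.

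## 1 Introduction

Serial dependence between extreme values is commonly described by the extremogram of Davis and Mikosch (2009). Its most common estimators use only the times at which a high threshold is exceeded. Two examples, with $X_{n-k:n}$ the $(k+1)$-th largest of $X_1,\dots,X_n$, are
$$\frac1k\sum_{t=1}^{n-2}\mathbb 1\{X_t\wedge X_{t+2}>X_{n-k:n}\}\quad\text{and}\quad\frac1k\sum_{t=1}^{n-2}\mathbb 1\{X_t\wedge X_{t+1}\wedge X_{t+2}>X_{n-k:n}\}.\tag{1.1}$$

Scheffel, Oesting and Stupfler (2026), building on their 2025 article, study such estimators for linear time series $X_t=\sum_{j\ge0}a_j\varepsilon_{t-j}$ with tail index $\nu$ and $a_j\sim c_aj^{d-1}$, $d>0$. For slowly growing thresholds, they find rates and limit laws unlike those under short memory. They also show that the leading long memory term cancels for both estimators in (1.1).

The quantity being estimated does not identify the memory either. For decreasing coefficients, both estimators have the target $\sum_{j\ge2}a_j^\nu/\sum_{j\ge0}a_j^\nu$. Like every limiting conditional probability of a pattern of exceedances, it depends on the model only through $(a_j^\nu)$. For $\nu^*\in(1,\nu(1-d))$, the model with tail index $\nu^*$ and *summable* coefficients $a_j^{\nu/\nu^*}$ has the same limits. So can long memory be detected from exceedance times at all, and how many are needed?

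We answer this question with a sharp boundary. The key is the difference between the two estimators in (1.1), which counts interrupted excursions. We show that it behaves like a constant times $(k/n)^{1-d}$, an exponent free of $\nu$. Interruptions appear once $k$ reaches the order $n^{(1-d)/(2-d)}$. For large $\nu$ and $d$, an overdispersion of the number of excursions appears earlier. Our main theorem says that until one of these two signals appears, no statistic of the exceedance times can detect long memory.

The closest work on second-order probabilities is Resnick and Roy (2014). They obtain hidden regular variation of orders $p^2,p^3,\dots$ for finite moving averages, one power per large innovation, and leave the infinite-order case open. The order $p^{2-d}$ lies outside this hierarchy. The number $1/(2-d)$ plays the role of the coefficient of Ledford and Tawn (1996).

The idea that one large innovation drives an extreme episode is classical (Davis and Resnick, 1985). Its lasting effect under long memory underlies the stable limits of Surgailis (2004) and the clusters of large deviations of Wang and Samorodnitsky (2026). Oesting and Schnurr (2020) study first-order probabilities of patterns within clusters, and Sinn and Keller (2011) estimate the Hurst index of Gaussian processes from pattern frequencies. Singh and Santhanam (2020) give numerical evidence that memory can be inferred from extreme events. We know of no earlier result on when this is possible.

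Section 2 introduces the model, Section 3 treats interrupted excursions, and Section 4 gives the detection boundary. The proofs are in Appendices A–C.

## 2 Model and main assumptions

### 2.1 Notation

We write $[x_\ell]_\ell=[x_0,\dots,x_{T-1}]$ for a fixed $T$, $\|\cdot\|$ for the supremum norm, and $x_+=x\vee0$. The innovations $\varepsilon_t$ are i.i.d. copies of $\varepsilon$, with density $f$ and survival function $\bar F$. We set $a_j=0$ for $j<0$, and
$$\beta=\nu(1-d),\qquad p=p(u)=\mathbf P[X_0>u].$$
The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constants that do not depend on $n$, $u$ or time indices.

In statements about samples, $k=k_n$ is an integer sequence with $k\to\infty$ and $k/n\to0$, and $u=u_n$ is defined by $p=k/n$. We put $m_n=np^{2-d}$.

### 2.2 Assumptions on the model

**Assumption 1** (Innovations). The density $f$ is symmetric, $f(x)\asymp(1+|x|)^{-1-\nu}$ on $\mathbb R$ for some $\nu>1$, and $x^{1+\nu}f(x)\to\nu c_f$ as $x\to\infty$.

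**Assumption 2** (Long memory). The coefficients decrease strictly from $a_0=1$ to $0$, and $j^{2-d}(a_{j-1}-a_j)\to(1-d)c_a$ for some $c_a>0$ and $d\in(0,1-1/(\nu\wedge2))$.

**Remark 2.1** (Assumptions 1 and 2). It follows that $a_j\sim c_aj^{d-1}$, $d<1/2$ and $1<\beta<\nu$. The assumptions cover ARFIMA$(0,d,0)$ series with Student or symmetric non-Gaussian stable innovations. Decreasing coefficients are also the setting in which Scheffel et al. (2026, Section 5.1) verify their conditions.

The following classes contain models of both kinds.

**Definition 2.2** (Model classes). Let $\nu>1$, $C>1$ and $d<1-1/(\nu\wedge2)$, $d\ne0$. The class $\mathcal M(\nu,d,C)$ consists of the linear time series with symmetric $f$ and $a_0=1$ such that, for all $x\in\mathbb R$ and $j\ge1$,
$$C^{-1}\le(1+|x|)^{1+\nu}f(x)\le C,\qquad 0<a_j\le Cj^{d-1},\qquad a_j\le\Big(1-\frac1{Cj}\Big)a_{j-1}.$$

A model satisfying Assumptions 1 and 2 belongs to $\mathcal M(\nu,d,C)$ for some $C$. For $d<0$ the coefficients are summable, and we speak of a *short memory class*. AR(1) series with a positive parameter are examples.

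## 3 Interrupted excursions

### 3.1 The probability of an interruption

Call $w\in\{0,1\}^T$ an *interrupted word* if $w_0=1$ and $(w_{\ell^*-1},w_{\ell^*})=(0,1)$ for some $\ell^*$. The simplest one is $101$. Define
$$A_w=\{\mathbf x\in\mathbb R^T: x_\ell>1\text{ if and only if }w_\ell=1\}.$$

We first give a heuristic. One large innovation produces a decreasing path, so an interruption seems to need a second one, at a total cost of $p^2$. However, an innovation of size $u^{2-d}$ produces a path that reaches $u$ after about $u$ steps, with a slope of order one. Ordinary fluctuations can then carry the series across the threshold in any pattern. The cost is $u^{-\nu(2-d)}\asymp p^{2-d}$, which is cheaper exactly when $d>0$.

The mean length of the set of levels at which the series with added slope $-v$ shows $w$ is
$$\lambda_w(v)=\mathbf E\Big[\Big(\min_{\ell:w_\ell=1}(X_\ell-v\ell)-\max_{\ell:w_\ell=0}(X_\ell-v\ell)\Big)_+\Big].$$

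**Theorem 3.1** (Probability of an interrupted word). *Let $w$ be an interrupted word.*

*(i) Under Assumptions 1 and 2, $\mathbf P[[X_\ell]_\ell\in uA_w]\sim c_w\,p^{2-d}$ as $u\to\infty$, where*
$$c_w=\frac{\nu c_fc_a^\nu(1-d)^{1-\beta}}{\big(c_f\sum_ja_j^\nu\big)^{2-d}}\int_0^\infty v^{\beta-2}\lambda_w(v)\,\mathrm dv\in(0,\infty).$$

*(ii) Uniformly over a short memory class and $u\ge1$, $\mathbf P[[X_\ell]_\ell\in uA_w]\lesssim p^2$.*

Unlike the extremogram, $c_w$ involves the whole distribution of $[X_\ell]_\ell$ and not only its tail.

### 3.2 Results for deterministic and random thresholds

Let $N_n(v)=\sum_{t=1}^{n-T+1}\mathbb 1\{[X_{t+\ell}]_\ell\in vA_w\}$. For $w=101$, the difference of the estimators in (1.1) is $N_n(X_{n-k:n})/k$.

**Theorem 3.2** (Number of interruptions). *Let Assumptions 1 and 2 hold and let $w$ be an interrupted word.*

*(i) If $m_n\to0$, then $\mathbf P[N_n(u_n)\ge1]\to0$. If $m_n\to m\in(0,\infty)$, then $\liminf_n\mathbf P[N_n(u_n)\ge1]>0$. If $m_n\to\infty$, then $N_n(u_n)/m_n\to_{\mathbf P}c_w$.*

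*(ii) If $m_n/\log n\to\infty$, then $N_n(X_{n-k:n})/m_n\to_{\mathbf P}c_w$.*

Applying (ii) with $k$ and $2k$ gives the next result.

**Corollary 3.3** (Estimation of the memory parameter). *Under the conditions of Theorem 3.2(ii),*
$$\widehat d_n=2-\log_2\frac{N_n(X_{n-2k:n})}{N_n(X_{n-k:n})}\ \to_{\mathbf P}\ d.$$

This estimator is invariant under increasing transformations of the data and needs no estimate of $\nu$.

**Remark 3.4** (Comparison with existing theory). The threshold condition of Scheffel et al. (2026) implies $u_n=o(n^{d/(\nu+1)})$, hence $k/n^{1-d}\to\infty$. Theorem 3.2 covers all those thresholds and reaches below $k=\sqrt n$. The count $N_n(v)$ is not monotone in $v$, and it reacts to changes of order one in $v$. Part (ii) therefore rests on an anti-concentration bound for the sample quantile, Lemma B.1.

## 4 The detection boundary

Suppose that only the set $\mathcal E_n=\{1\le t\le n:X_t>u_n\}$ is observed.

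**Definition 4.1** (Short memory competitor). A *competitor* is a sequence, indexed by $n$, of time series $X^*$ from one short memory class $\mathcal M(\nu^*,d^*,C^*)$, with thresholds $u_n^*$ such that $n\mathbf P[X_0^*>u_n^*]\sim k$. We write $\mathcal E_n^*=\{1\le t\le n:X_t^*>u_n^*\}$.

**Theorem 4.2** (Detection boundary). *Let Assumptions 1 and 2 hold and set*
$$\theta=\min\Big\{\frac{1-d}{2-d},\ 1-\frac{2\nu d}{\nu+2}\Big\}.$$

*(i) There is a competitor for which the total variation distance between the laws of $\mathcal E_n$ and $\mathcal E_n^*$ tends to $0$ if and only if $k/n^\theta\to0$. When $\beta<2$, one can take a single time series that does not depend on $n$.*

*(ii) If $k/n^\theta\to\infty$, there are tests $\varphi_n$ such that $\mathbf P[\varphi_n(\mathcal E_n)=1]\to1$, while $\mathbf P[\varphi_n(\mathcal E_n^*)=1]\to0$ for every competitor.*

**Remark 4.3** (The two mechanisms). The first exponent corresponds to $m_n\asymp1$, and the test counts the word $101$. The second corresponds to $\rho_n\asymp1$, where
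$$\rho_n=n^{2d}p^{1+2/\nu}.$$
There the linear term of Scheffel et al., of order $(p/u)n^{d+1/2}$ for $\nu>2$, reaches the order $\sqrt k$. The test then compares the numbers of excursions in the two halves of the sample. The second exponent is the smaller one exactly when $\nu(4d-2d^2-1)>2$. In particular, $\theta=(1-d)/(2-d)$ whenever $\nu\le4$ or $d\le1-1/\sqrt2$.

**Remark 4.4** (Comparison with other notions of memory). For max-stable series, Oesting and Rapp (2023) tie a phase transition to the summability of the tail dependence coefficients. In our model these decay like $h^{1-\beta}$ at lag $h$. Our competitor has the same $\beta$, so that criterion cannot separate the two.

**Remark 4.5** (Scope). Theorem 4.2 concerns the times of exceedances of one deterministic threshold. Their sizes or relative ranks may carry more information. We do not know whether the logarithm in Theorem 3.2(ii) is needed, and we do not derive the limit law of $\widehat d_n$.

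## Appendix A. Auxiliary results

In this appendix $u\ge1$, and bounds are uniform over a class $\mathcal M(\nu,d,C)$. Write $\bar y$ for $y$ clipped to $[-u/4,u/4]$. We repeatedly use that
$$a_j\varepsilon\text{ has density }\lesssim a_j^\nu u^{-\nu-1}\text{ on }[u/8,\infty),\qquad\mathbf P[a_j\varepsilon>u/8]\lesssim a_j^\nu u^{-\nu}.\tag{A.1}$$
Fix $\gamma_0\in(1,\nu\wedge2)$ with $\gamma_0(1-d)>1$.

**Lemma A.1** (Tail bounds). *Let $Z_i$, $i\ge0$, be independent and symmetric, with $|Z_i|$ stochastically dominated by $a_i|\varepsilon|$. Then $\mathbf P[|\sum Z_i|>y]\lesssim y^{-\nu}$. If also $|Z_i|\le y/(2\nu)$ for all $i$, the bound improves to $y^{-2\nu}$.*

*Proof.* We may assume $y\ge1$. In the bounded case put $b=y/(2\nu)$. The total variance is $V\le b^{2-\gamma_0}\sum\mathbf E|Z_i|^{\gamma_0}\lesssim y^{2-\gamma_0}$. Bennett's inequality gives the bound $2(eV/(by))^{y/b}\lesssim y^{-2\nu}$. In general, truncate at $b$ and use $\sum\mathbf P[|Z_i|>b]\lesssim y^{-\nu}$. ∎

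Since $p\ge\bar F(u)/2$ by symmetry, we get $p\asymp u^{-\nu}$. For $j\ge0$ define
$$\mathbf R^{t,j}=[X_{t+\ell}-a_{j+\ell}\varepsilon_{t-j}]_\ell,\qquad H_{t,j}=\{\|\mathbf R^{t,j}\|\le u/4\}.$$
Both are independent of $\varepsilon_{t-j}$.

**Lemma A.2** (One large innovation).

*(i) $\mathbf E\big[\,|1-\sum_j\mathbb 1_{H_{t,j}}|\,\mathbb 1\{X_t>u/2\}\big]\lesssim p^2$.*

*(ii) Let $T=1$, and let $Y_j$ be such that $(\mathbf R^{0,j},Y_j)$ is independent of $\varepsilon_{-j}$. Then*
$$\mathbf E\Big|\mathbb 1\{X_0>u\}-\sum_{j\ge0}\mathbb 1\{a_j\varepsilon_{-j}+\bar Y_j>u\}\Big|\lesssim p^2+\frac pu\sup_j\mathbf E|\mathbf R^{0,j}-Y_j|.$$

*Proof.* (i) Take $t=0$. Call $s\le T-1$ large if $a_{(-s)_+}|\varepsilon_s|>u/(8\nu)$. The number $M$ of large indices satisfies $\mathbf E[M(M-1)]\le(\mathbf EM)^2\lesssim p^2$. Let $B$ be the event that the other indices contribute more than $u/4$ in absolute value to some $X_\ell$, $0\le\ell<T$. By Lemma A.1, $\mathbf P[B]\lesssim p^2$.

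Suppose $X_0>u/2$. Then $H_{0,j}$ forces $-j$ to be large, so $\sum_j\mathbb 1_{H_{0,j}}\le M$. On $B^c\cap\{M\le1\}$ there is exactly one large index, it is nonpositive, and the sum equals $1$. The integrand is thus at most $\mathbb 1_B+M(M-1)$.

(ii) By (i), we may replace $\mathbb 1\{X_0>u\}$ with $\sum_j\mathbb 1\{X_0>u\}\mathbb 1_{H_{0,j}}$. By (A.1), the $j$-th terms of the two sums differ in $L^1$ by at most a multiple of
$$a_j^\nu p\big(u^{-1}\mathbf E|\mathbf R^{0,j}-Y_j|+\mathbf P[H_{0,j}^c]\big).$$
Use $\mathbf P[H_{0,j}^c]\lesssim p$ and sum over $j$. ∎

Taking $Y_j=0$ gives
$$\mathbf E\Big|\mathbb 1\{X_0>u\}-\sum_j\mathbb 1\{a_j\varepsilon_{-j}>u\}\Big|\lesssim p/u.\tag{A.2}$$
Under Assumption 1, it follows that $p\sim c_fu^{-\nu}\sum_ja_j^\nu$. Summing (A.2) over time and applying the binomial law of large numbers for each $j$ gives $k^{-1}\sum_{t=1}^n\mathbb 1\{X_t>xu_n\}\to_{\mathbf P}x^{-\nu}$ for $x>0$. Hence $X_{n-k:n}/u_n\to_{\mathbf P}1$.

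For $j\ge1$ let $g_\gamma(j)=u^{-\nu-1}j^{-\beta}(1\wedge(j/u)^{\gamma-1})$. Direct summation gives
$$\sum_jg_\nu(j)\lesssim p^{2-d_+},\qquad\sum_{j\notin[u/K,Ku]}g_\gamma(j)\lesssim p^{2-d}(K^{\beta-\gamma}+K^{1-\beta})\quad(\gamma>\beta,\ K\ge1).\tag{A.3}$$

**Lemma A.3** (Upcrossings). *Let $j\ge1$, $v\ge u/2$, $|Y|\vee|Y'|\le u/4$ and $D=Y'-Y$. There is $c>0$ such that the event $a_{j-1}\varepsilon+Y\le v<a_j\varepsilon+Y'$ implies*
$$a_j\varepsilon>u/4,\qquad D>cu/j,\qquad|a_j\varepsilon+Y'-v|\le D.$$
*If $v$ is deterministic, $(Y,Y')$ is independent of $\varepsilon$ and $\mathbf P[D>y]\lesssim y^{-\nu}$, the event has probability $\lesssim g_\nu(j)$.*

*Proof.* The first inequality is immediate. The other two follow from
$$0<a_j\varepsilon+Y'-v\le D-(a_{j-1}-a_j)\varepsilon\le D-u/(4Cj).$$
By (A.1), the probability is $\lesssim a_j^\nu u^{-\nu-1}\mathbf E[D\,\mathbb 1\{D>cu/j\}]\lesssim g_\nu(j)$. ∎

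## Appendix B. Proofs of the results in Section 3

### B.1 Proof of Theorem 3.1

Put $P_j=\mathbf P[[X_\ell]_\ell\in uA_w,\ H_{0,j}]$. By Lemma A.2(i), the probability of interest is $\sum_jP_j+O(p^2)$. Lemma A.3, applied to the clipped coordinates $\ell^*-1$ and $\ell^*$ of $\mathbf R^{0,j}$, gives $P_j\lesssim g_\nu(j+\ell^*)$. With (A.3), this proves (ii).

For (i), let $j/u\to x\in(0,\infty)$ and put $v=(1-d)/x$. Given $\mathbf R^{0,j}$, the word occurs exactly when $a_j\varepsilon_{-j}-u$ lies in
$$\Big(\max_{w_\ell=1}z_\ell,\ \min_{w_\ell=0}z_\ell\Big],\qquad z_\ell=\frac{a_j}{a_{j+\ell}}(u-R^{0,j}_\ell)-u.$$
We have $a_j/a_{j+\ell}=1+(1-d)\ell/j+o(1/j)$ and $\mathbf R^{0,j}\to[X_\ell]_\ell$ in $L^1$. Hence $z_\ell\to v\ell-X_\ell$ in probability.

The density of $a_j\varepsilon$ at $u+y$ is equivalent to $\nu c_fa_j^\nu u^{-\nu-1}$, locally uniformly in $y$. By Lemma A.3 and (A.1), on $H_{0,j}$ the conditional probability of the word is at most a multiple of $a_j^\nu u^{-\nu-1}\|\mathbf R^{0,j}\|$. The variables $\|\mathbf R^{0,j}\|$ are uniformly integrable. Therefore
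$$u^{\nu+\beta+1}P_j\to\nu c_fc_a^\nu\,x^{-\beta}\lambda_w\big((1-d)/x\big).$$
Use bounded convergence for $j\in[u/K,Ku]$ and (A.3) for the other $j$. Letting $K\to\infty$, we obtain
$$u^{\nu+\beta}\sum_jP_j\to\nu c_fc_a^\nu\int_0^\infty x^{-\beta}\lambda_w\big((1-d)/x\big)\,\mathrm dx<\infty.$$
Since $\nu+\beta=\nu(2-d)$, the substitution $v=(1-d)/x$ gives $c_w$. Finally, $[X_\ell]_\ell$ has a positive density on $\mathbb R^T$, because $f>0$ and $a_0=1$. Thus $\lambda_w>0$. ∎

### B.2 Anti-concentration at the sample quantile

Let $\mathcal H_s=\sigma(\varepsilon_r:r\ne s)$.

**Lemma B.1.** *Let Assumptions 1 and 2 hold, let $m_n\to\infty$, and put $\widehat u=X_{n-k:n}$. There are events $\mathcal G_n\subset\{u/2\le\widehat u\le2u\}$ with $\mathbf P[\mathcal G_n]\to1$ and the following property. For $s\in\mathbb Z$ and $1\le j\le2k$, there is an $\mathcal H_s$-measurable $V\ge0$ such that, for every $\mathcal H_s$-measurable $y\ge0$,*
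$$\mathbf P\big[|X_{s+j}-\widehat u|\le y,\ a_j\varepsilon_s\ge u/8,\ \mathcal G_n\ \big|\ \mathcal H_s\big]\lesssim u^{-\nu-1}j^{-\beta}(y+V).\tag{B.1}$$
*Moreover, $u/k\to0$ and $\|V\|_{L^\gamma}\lesssim\sqrt{u/k}+j/k$ for each $\gamma\in[1,\nu)$.*

*Proof.* **The event $\mathcal G_n$.** Since $m_n\asymp ku^{-\beta}$, we have $u\lesssim k^{1/\beta}$. Cover $[u/2,2u]$ by $O(k)$ consecutive cells of length $\eta=\sqrt{u/k}$.

On $\{|X_t-\varepsilon_t|\le u\}$, the conditional probability given the past that $X_t$ falls in a given cell is $\gtrsim\eta u^{-\nu-1}$. By Markov's inequality, with probability tending to one this applies to at least half the times in each third of the sample.

For adapted indicators $I_t$ with conditional means $P_t$, one has $\mathbf E\exp(-\sum I_t+(1-e^{-1})\sum P_t)\le1$. On the event just described, a given cell therefore receives fewer than $c\eta k/u$ observations from a given third with probability at most $\exp(-c\sqrt{k/u})$, for some $c>0$. This bound is $o(1/k)$.

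Let $\mathcal G_n$ be the event that there are no ties, that $\widehat u\in[u/2,2u]$, and that each cell receives at least $c\eta k/u$ observations from each third. Then $\mathbf P[\mathcal G_n]\to1$.

**Varying one innovation.** Fix all innovations except $\varepsilon_s=x$, and write $X_{s+i}(x)=a_ix+R_i$. Suppose that the event in (B.1) holds for both $x_1<x_2$, with sample quantiles $\widehat u_1,\widehat u_2$. Put $\Delta=a_j(x_2-x_1)$ and assume $\Delta\ge8(y+\eta)$. Then $\widehat u_2-\widehat u_1\ge\Delta-2y\ge3\Delta/4$.

Choose a constant $A$ with $a_i\le a_j/4$ for $i>Aj$. As $x$ moves from $x_1$ to $x_2$, observations at times outside $[s,s+Aj]$ rise by at most $\Delta/4$. None of them joins the $k$ largest, and those that were in $(\widehat u_1,\widehat u_1+\Delta/2]$ leave. For large $n$, the interval $[s,s+Aj]$ misses an entire third of the sample. So at least $c\Delta k/(4u)$ times leave, and as many times $s+i$ with $0\le i\le Aj$ must join.

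A time that joins satisfies $X_{s+i}(x_1)\le X_{s+j}(x_1)+y$ and $X_{s+i}(x_2)\ge X_{s+j}(x_2)-y$. Use the first inequality if $i<j$ and the second if $i>j$. Since $|a_i-a_j|\gtrsim a_j|i-j|/j$ and $a_jx_1\ge u/8$, we get
$$|i-j|\le C_1(j/u)\max\{y,\ |R_i|+|R_j|\}.$$
At most $2C_1jy/u+Q$ indices satisfy this, where
$$Q=\#\{i\ge0:|i-j|\le C_1(j/u)(|R_i|+|R_j|)\}.$$
As $j\le2k$, in all cases $\Delta\lesssim y+V$ with $V=\eta+Qu/k$.

The admissible values of $a_j\varepsilon_s$ thus lie in an interval of length $\lesssim y+V$, and (A.1) gives (B.1). Minkowski's inequality and Lemma A.1 give
$$\|Q\|_{L^\gamma}\lesssim1+\sum_{h\ge1}\Big(1\wedge\frac j{uh}\Big)^{\nu/\gamma}\lesssim1+j/u.\qquad∎$$

### B.3 Proof of Theorem 3.2

We treat two cases together.

- The level $\widehat u\in[u/2,2u]$ is deterministic. We put $\mathcal G_n=\Omega$. By (A.1), the bound (B.1) holds for all $j\ge1$ with $V=0$.
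- The level is $\widehat u=X_{n-k:n}$ and $m_n\to\infty$. We intersect $\mathcal G_n$ with the event that $a_j\varepsilon_{t-j}\le u/4$ for all $1\le t\le n$ and $j\ge k$. Its complement has probability $\lesssim p\sum_{s\le n}(k\vee(1-s))^{-\beta}\lesssim k^{1-\beta}\to0$.

Let $Z_t$ be $\sum_{i\le M}a_i\varepsilon_{t-i}$ clipped to $[-M,M]$, and set
$$N'(v)=\sum_{t=1}^{n-T+1}\ \sum_{u/K\le j\le Ku}\mathbb 1\{[a_{j+\ell}\varepsilon_{t-j}+Z_{t+\ell}]_\ell\in vA_w\}.$$

**Step 1: approximation.** We claim that in both cases, and uniformly over the deterministic levels,
$$\lim_{K\to\infty}\limsup_{M\to\infty}\limsup_{n\to\infty}\ m_n^{-1}\,\mathbf E\big[|N_n(\widehat u)-N'(\widehat u)|\,\mathbb 1_{\mathcal G_n}\big]=0.\tag{B.2}$$
By Lemma A.2(i), replacing $N_n(\widehat u)$ with $\sum_{t,j}\mathbb 1\{[X_{t+\ell}]_\ell\in\widehat uA_w\}\mathbb 1_{H_{t,j}}$ costs $O(np^2)=o(m_n)$.

Let $j\notin[u/K,Ku]$, with $j<k$ in the random case, and put $i=j+\ell^*$. Fix $\gamma\in(\beta,\nu)$ and let $D=R^{t,j}_{\ell^*}-R^{t,j}_{\ell^*-1}$. By Lemma A.3, (B.1) and Hölder's inequality, the $(t,j)$ term has expectation on $\mathcal G_n$ at most a multiple of
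$$u^{-\nu-1}i^{-\beta}\,\mathbf E[(D+V)\mathbb 1\{D>cu/i\}]\lesssim g_\gamma(i).$$
By (A.3), these terms contribute $\lesssim m_n(K^{\beta-\gamma}+K^{1-\beta})$.

Now let $j\in[u/K,Ku]$ and $y=\|\mathbf R^{t,j}-[Z_{t+\ell}]_\ell\|$, which is $\mathcal H_{t-j}$-measurable for large $n$. If the two $(t,j)$ indicators differ, then $a_j\varepsilon_{t-j}>u/4$. Moreover, either $H_{t,j}$ fails or $|X_{t+\ell}-\widehat u|\le y$ for some $\ell$. By (A.1) and (B.1), these terms contribute
$$\lesssim np^2+m_nK^{\beta-1}\big(\mathbf E|X_0-Z_0|+o(1)\big).$$
Since $\mathbf E|X_0-Z_0|\to0$ as $M\to\infty$, this proves (B.2).

**Step 2: concentration.** Constants may now depend on $K$ and $M$. For $v,v'\in[u/2,2u]$ with $|v-v'|\le1$, define $N'(v,v')$ like $N'$, but require the coordinates with $w_\ell=1$ to exceed $v$ and the others to be at most $v'$.

Group the terms by $s=t-j$. A nonzero term needs $a_j\varepsilon_s>v-M$ and $a_{j+T}\varepsilon_s\le v+M+1$. While $a_j\varepsilon_s>v-M$ and $j\le Ku$, the decrements of $j\mapsto a_j\varepsilon_s$ are bounded below by a positive constant. So each $s$ contributes a bounded number of terms. It contributes none unless $\varepsilon_s\ge cu^{2-d}$, which has probability $\lesssim p^{2-d}$.

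Split the values of $s$ into blocks of length $\lceil Ku\rceil+T$. For large $n$, the sums over the odd blocks are independent, and so are those over the even blocks. Each is at most a constant times a binomial variable with mean $\mu\lesssim up^{2-d}\to0$, whose $r$-th moment is at most $r!\,\mu$. There are $O(n/u)$ blocks. Hence $\operatorname{Var}N'(v,v')\lesssim m_n$, and Bernstein's inequality gives, for $\delta\in(0,1)$,
$$\mathbf P\big[|N'(v,v')-\mathbf EN'(v,v')|>\delta m_n\big]\le4e^{-c\delta^2m_n}.\tag{B.3}$$

**Step 3: proof of (i).** Theorem 3.1 gives $\mathbf EN_n(u)\sim c_wm_n$, which settles the case $m_n\to0$. If $m_n\to\infty$, combine this with (B.2) and (B.3). If $m_n\to m$, fix $K$ and $M$ such that $\mathbf E|N_n(u)-N'(u)|\le c_wm/2$ for large $n$. Then
$$\mathbf EN_n(u)\le c_wm/2+\big(\mathbf E[N'(u)^2]\ \mathbf P[N_n(u)\ge1]\big)^{1/2},$$
and $\mathbf E[N'(u)^2]$ is bounded. The claim follows.

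**Step 4: proof of (ii).** Take a grid $(v_i)$ of mesh at most $\delta$ in $[u/2,2u]$, with $O(u/\delta)$ points. For $v\in[v_i,v_{i+1}]$,
$$N'(v_{i+1},v_i)\le N'(v)\le N'(v_i,v_{i+1}).$$
By (A.1), the two bounds differ in mean by $O(\delta m_n)$. Since $m_n/\log n\to\infty$, (B.3) and a union bound give $\sup_v|N'(v)-\mathbf EN'(v)|=o_{\mathbf P}(m_n)$.

By Theorem 3.1 and (B.2) for deterministic levels, $\mathbf EN'(v)/m_n$ is uniformly close to $c_w(v/u)^{-\nu(2-d)}$ once $K$, then $M$, then $n$ are large. Conclude with $\widehat u/u\to_{\mathbf P}1$ and (B.2) for the sample quantile. ∎

## Appendix C. Proof of Theorem 4.2

The quantities $m_n$ and $\rho_n$ are positive powers of $k/n^{(1-d)/(2-d)}$ and $k/n^{1-2\nu d/(\nu+2)}$. So $k/n^\theta$ tends to $0$, or to $\infty$, exactly when $m_n\vee\rho_n$ does.

### C.1 Conditionally independent clusters

Let $(\zeta_s)$ be i.i.d. copies of $\varepsilon$. Independently, let $\xi=(\xi_s)$ be i.i.d. with the law of $\varepsilon$ given $|\varepsilon|\le u/2$. We realize the innovations as $\varepsilon_s=\zeta_s$ if $|\zeta_s|>u/2$, and $\varepsilon_s=\xi_s$ otherwise. Put
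$$W_{s,j}=\sum_{r\ne s}a_{s+j-r}\xi_r,\qquad e_{s,j}=\mathbb 1\{a_j\zeta_s+\bar W_{s,j}>u\}.$$
Given $\xi$, the sequences $(e_{s,j})_{j\ge0}$ are independent over $s$.

**Lemma C.1.** *Uniformly over a class $\mathcal M(\nu,d,C)$,*
$$\mathbf E\Big|\mathbb 1\{X_t>u\}-\sum_{j\ge0}e_{t-j,j}\Big|+\sum_{j\ge1}\mathbf P[e_{s,j-1}=0,\ e_{s,j}=1]\lesssim p^{2-d_+}.$$

*Proof.* The second term is handled by Lemma A.3 and (A.3). For the first, note that $e_{s,j}$ is unchanged if $\zeta_s$ is replaced with $\varepsilon_s$. We apply Lemma A.2(ii) with $Y_j=W_{-j,j}$.

The variables $\varepsilon_s-\xi_s$ are independent and symmetric, with $\gamma$-th absolute moment $\lesssim u^{\gamma-\nu}$ for $\gamma\in[1,\nu)$. Use the triangle inequality for lags up to $u^\nu$ and the von Bahr–Esseen inequality beyond. This gives
$$\mathbf E|\mathbf R^{0,j}-Y_j|\lesssim u^{1-\nu}\sum_{i\le u^\nu}a_i+\Big(u^{\gamma_0-\nu}\sum_{i>u^\nu}a_i^{\gamma_0}\Big)^{1/\gamma_0}\lesssim up^{1-d_+}.\qquad∎$$

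### C.2 Approximation by independent intervals

In this subsection and the next, Assumptions 1 and 2 hold and $m_n\vee\rho_n\to0$. For $j\ge1$ define
$$\pi_{s,j}=\Big(\bar F\Big(\frac{u-\bar W_{s,j-1}}{a_{j-1}}\Big)-\bar F\Big(\frac{u-\bar W_{s,j}}{a_j}\Big)\Big)_+,\qquad q_j^0=\bar F\Big(\frac u{a_{j-1}}\Big)-\bar F\Big(\frac u{a_j}\Big)\asymp pj^{-\beta-1}.$$
Then $\pi_{s,j}=\mathbf P[e_{s,j-1}=1,e_{s,j}=0\mid\xi]$. By (A.1), $\pi_{s,j}\lesssim pj^{-\beta}$, and $\pi_{s,j}$ is Lipschitz in $(W_{s,j-1},W_{s,j})$ with constant $\lesssim pj^{-\beta}/u$. In particular,
$$|\pi_{s,j}-q_j^0|\lesssim q_j^0\,\frac ju\,(|W_{s,j-1}|+|W_{s,j}|).\tag{C.1}$$
Let $J=\lfloor c_0u\rfloor$, with $c_0>0$ so small that $|\mathbf E\pi_{s,j}-q_j^0|\le q_j^0/2$ for $j\le J$.

Define a law $q$ on $\mathbb N_0$ as follows. If $\beta\ge2$ and $1\le j\le J$, put $q_j=\mathbf E\pi_{s,j}$. In all other cases with $j\ge1$, put $q_j=q_j^0$. The remaining mass is at $0$. With $S=\{2-J,\dots,n\}$, let
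$$\Psi\big((l_s)_{s\in S}\big)=\{1,\dots,n\}\cap\bigcup_{s\in S}[s,s+l_s).$$

**Proposition C.2.** *If the $L_s^*$ are i.i.d. with law $q$, the total variation distance between the laws of $\mathcal E_n$ and $\Psi((L_s^*))$ tends to $0$.*

*Proof.* **Reduction to a mixture.** Let $L_s=\min\{j\ge0:e_{s,j}=0\}$. The probability that $e_{s,j}=1$ for some $s\le n$ and $j\ge J\vee(1-s)$ is $\lesssim npJ^{-\beta}\asymp m_n$. Together with Lemma C.1, this shows that $\mathcal E_n=\Psi((L_s))$ with probability $1-O(m_n)$.

Put $\pi_{s,0}=1-\sum_{j=1}^J\pi_{s,j}$, so that $\pi_s=(\pi_{s,j})_{j\le J}$ is a probability law for large $n$. For $1\le j\le J$ we have $\mathbf P[L_s=j\mid\xi]\le\pi_{s,j}$. Every switch of $(e_{s,j})_j$ from $1$ to $0$, other than one at $L_s$, is preceded by its own switch from $0$ to $1$. So the total variation distance between $\pi_s$ and the conditional law of $L_s$ is at most
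$$\sum_{j\ge1}\mathbf P[e_{s,j-1}=0,e_{s,j}=1\mid\xi]+\mathbf P[L_s>J\mid\xi],$$
which has mean $O(p^{2-d})$. At a further total cost of $O(m_n)$, we move the mass that $q$ puts on $\{j>J\}$ to $0$. It remains to compare
$$P=\mathbf E\bigotimes_{s\in S}\pi_s\qquad\text{and}\qquad Q=q^{\otimes S}.$$

**Case $\beta<2$.** Fix $\gamma\in(\beta,\nu\wedge2)$. By (C.1) and $(\sqrt x-1)^2\le|x-1|^\gamma$,
$$\sum_{j=0}^J\mathbf E\big(\sqrt{\pi_{s,j}}-\sqrt{q_j}\big)^2\lesssim p^2+\sum_{j=1}^Jpj^{-\beta-1}(j/u)^\gamma\lesssim p^{2-d}.$$
The squared Hellinger distance is subadditive over products. By convexity, $d_{\rm TV}(P,Q)\lesssim\sqrt{m_n}$.

**Case $\beta\ge2$.** Here $\nu>2$. We use the second moment method for mixtures (Ingster and Suslina, 2003). Let $\phi_{s,j}=(\pi_{s,j}-q_j)/\sqrt{q_j}$, a centered function of $\xi$. For an independent copy $\xi'$,
$$1+\chi^2(P,Q)=\mathbf E\prod_{s\in S}\Big(1+\sum_{j=0}^J\phi_{s,j}(\xi)\phi_{s,j}(\xi')\Big).$$
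The factors are nonnegative, and the terms with $j=0$ are $O(p^2)$. Hence
$$1+\chi^2(P,Q)\le e^{O(np^2)}\,\mathbf Ee^{\Xi},\qquad\Xi=\sum_{s\in S}\sum_{j=1}^J\phi_{s,j}(\xi)\phi_{s,j}(\xi').$$
Since $np^2\to0$, it suffices to show $\limsup\mathbf Ee^\Xi\le1$. We do so with two martingale expansions.

*Preliminary bounds.* Put $\omega_j=\sqrt p\,j^{(1-\beta)/2}$ and $\tau=\sum_{j=1}^J\omega_j^2$. Then $\tau\lesssim p$ if $\beta>2$, and $\tau\lesssim p\log n$ if $\beta=2$. Let $\mathcal P_r=\mathbf E[\,\cdot\mid\xi_i,i\le r]-\mathbf E[\,\cdot\mid\xi_i,i<r]$. The bounds preceding (C.1), and $a_{i-1}\lesssim a_i$, give
$$|\phi_{s,j}|\lesssim\omega_j,\qquad|\mathcal P_r\phi_{s,j}|\lesssim\omega_j\,a_{s+j-r}(1+|\xi_r|)/u.\tag{C.2}$$
All times $s+j$ lie in an interval $I$ of length at most $3n$. Set
$$A_r=\sum_{t\in I}a_{t-r},\quad B_{r,r'}=\sum_{t\in I}a_{t-r}a_{t-r'},\quad\Gamma(h)=\sum_ia_ia_{i+h},\quad\Lambda^2=\sum_{|h|\le3n}\Gamma(h)^2.$$
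We have $\Gamma(h)\lesssim(1+|h|)^{2d-1}$ and $A_r\lesssim n^d$. Expanding the squares gives
$$\sum_rA_r^2\lesssim n^{1+2d},\qquad\sum_rB_{r,r'}^2\le\Lambda^2,\qquad\sum_{r,r'}B_{r,r'}^2\lesssim n\Lambda^2\lesssim n^{4d}+n\log n.$$
Put $\sigma=\tau u^{-2}\sqrt n\,\Lambda$. We claim that
$$\tau n^d\to0\qquad\text{and}\qquad\sigma\to0.\tag{C.3}$$
Eventually $p\le n^{-1/(2-d)}$, so $\tau\sqrt{n\log n}\to0$. This leaves only $\tau u^{-2}n^{2d}$ to check. It is $O(\rho_n)$ if $\beta>2$, and $O(m_nn^{2d-1}\log n)$ if $\beta=2$.

*Expansion in $\xi$.* For fixed $\xi'$, $\Xi=\sum_r\mathcal P_r\Xi$. By (C.2) and $|\xi_r|\le u/2$, we have $|\mathcal P_r\Xi|\lesssim\tau A_r$, which tends to $0$ uniformly. Let $\langle\Xi\rangle$ be the sum of the conditional variances of these differences. From $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbf Ee^{2\Xi-4\langle\Xi\rangle}\le1$. The Cauchy–Schwarz inequality then gives
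$$\mathbf Ee^\Xi\le\big(\mathbf Ee^{4\langle\Xi\rangle}\big)^{1/2}.$$

*Expansion in $\xi'$.* Now fix $\xi$. Let $G(r,x)$ be the value of $\mathcal P_r\Xi$ when $\xi_r=x$. View $G$ as an element of $\mathbb H=L^2(\mathbb Z\times\mathbb R)$, for the product of counting measure and the law of $\xi_0$. Then $\langle\Xi\rangle=\|G\|_{\mathbb H}^2$.

As a function of $\xi'$, $G$ is a linear combination of the $\phi_{s,j}(\xi')$ and is therefore centered. By (C.2), its norm is at most a constant $G_*\lesssim\tau u^{-1}n^{d+1/2}$. Also by (C.2), its martingale difference at index $r'$ has norm
$$\lesssim\tau u^{-2}(1+|\xi'_{r'}|)\Big(\sum_rB_{r,r'}^2\Big)^{1/2}.$$
These norms are bounded by some $b\lesssim\tau\Lambda/u$. Their conditional second moments sum to at most some $v\lesssim\sigma^2$.

For a Hilbert space martingale with such bounds $b$ and $v$, Theorem 3.4 of Pinelis (1994) implies
$$\mathbf P[\|G\|_{\mathbb H}\ge y\mid\xi]\le2\exp\Big(-\frac{y^2}{2v+2by/3}\Big).$$
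Only $y\le G_*$ matters, and $bG_*\lesssim\tau n^d\sigma$. By (C.3), the probability is therefore at most $2e^{-y^2/\delta_n}$ for all $y$, with a deterministic $\delta_n\to0$. Hence $\mathbf Ee^{4\langle\Xi\rangle}\to1$. ∎

### C.3 Construction of the competitor

Choose $1<\nu^*<\beta\wedge\frac1{1-d}$ and put $\kappa=\nu/\nu^*$. Let $\varepsilon^*$ be symmetric, with constant density on $[-1,1]$ and $\mathbf P[\varepsilon^*>x]=\bar F(x^{1/\kappa})$ for $x\ge1$. Its density is $\asymp(1+|x|)^{-1-\nu^*}$.

Define $b_j$ by $\bar F(b_j)=\sum_{i>j}q_i$, and set
$$a_j^*=(b_0/b_j)^\kappa,\qquad u^*=b_0^\kappa.$$
Since $q_j\asymp pj^{-\beta-1}$, we have $b_j\asymp u(j+1)^{1-d}$ and $b_j-b_{j-1}\gtrsim b_j/j$. The series $X_t^*=\sum_ja_j^*\varepsilon^*_{t-j}$ therefore lie in one class $\mathcal M(\nu^*,d^*,C^*)$, with $d^*=1-\beta/\nu^*<0$. If $\beta<2$, then $b_j=u/a_j$, so $a_j^*=a_j^\kappa$ does not depend on $n$.

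The variables $L_s^*=\#\{j\ge0:a_j^*\varepsilon_s^*>u^*\}$ are i.i.d. with law $q$. For $X^*$, the error in (A.2) is $\lesssim p^{1+1/\nu^*}\le p^{2-d}$. The intervals $[s,s+L_s^*)$ with $s<2-J$ reach the sample with probability $\lesssim pJ^{1-\beta}\lesssim m_n$. Hence $\mathcal E_n^*=\Psi((L_s^*))$ with probability $1-O(m_n)$.

Finally, (C.1) gives $\sum_jj|q_j-q_j^0|\lesssim(p/u)\sum_{j\le J}j^{1-\beta}=o(p)$. Applying (A.2) to both series,
$$\mathbf P[X_0^*>u^*]\sim\sum_jjq_j\sim\sum_jjq_j^0\sim p.$$
So $X^*$ is a competitor, and Proposition C.2 proves the "if" part of Theorem 4.2(i).

### C.4 The two tests

**The interruption test.** Reject if the number of occurrences of $101$ exceeds $np^2\log(1/p)$. For a competitor, the rejection probability tends to $0$ by Theorem 3.1(ii) and Markov's inequality. For $X$, Theorem 3.2(i) shows that it tends to $1$ if $m_n\to\infty$. It stays bounded away from $0$ if $m_n\to m\in(0,\infty)$, since the critical value then tends to $0$.

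**The dispersion test.** Let $n'=\lfloor(n-1)/2\rfloor$. Below, sums over $t$ run from $2$ to $2n'+1$, with $\varsigma_t=1$ for $t\le n'+1$ and $\varsigma_t=-1$ otherwise. Put
$$U_t=\mathbb 1\{X_{t-1}\le u<X_t\},\qquad S_n=\sum_t\varsigma_tU_t\Big/\Big(1\vee\sum_tU_t\Big)^{1/2}.$$

**Lemma C.3.** *Let $k\le\sqrt n$. For every competitor, $S_n\to_d\mathcal N(0,1)$. Under Assumptions 1 and 2, if $\liminf\rho_n>0$, then $S_n/\sqrt{1+\rho_n'}\to_d\mathcal N(0,1)$ for some deterministic $\rho_n'\asymp\rho_n$.*

*Proof.* We drop the stars for a competitor. Outside an event of probability $O(p^{2-d_+})$, three things hold:

- $\mathbb 1\{X_i>u\}=\sum_je_{i-j,j}$ for $i=t-1,t$;
- there is no $j\ge1$ with $e_{t-j,j-1}=0$ and $e_{t-j,j}=1$;
- the events $\zeta_t>3u/4$ and $X_{t-1}>u$ do not both occur.

The first two follow from Lemma C.1, and the third from independence. Together they imply $U_t=e_{t,0}$. Since $kp\lesssim1$ and $d<1/2$, we have $np^{2-d_+}=o(\sqrt k)$. We may therefore replace $U_t$ with $e_{t,0}$.

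Given $\xi$, the $e_{t,0}$ are independent Bernoulli variables with means $\mu_t=\bar F(u-\bar W_{t,0})\asymp p$. Put $\mu=2n'\bar F(u)\asymp k$. Then $\mathbf E|\sum\mu_t-\mu|\lesssim k/u$. Consequently $\sum e_{t,0}/\mu\to_{\mathbf P}1$, and the conditional law of $\mu^{-1/2}\sum\varsigma_t(e_{t,0}-\mu_t)$ tends to $\mathcal N(0,1)$ in probability. It remains to study $M_n=\sum\varsigma_t\mu_t$, which is a centered function of $\xi$.

*Short memory.* Resampling $\xi_r$ changes $M_n$ by $\lesssim p\sum_ta_{t-r}$. The Efron–Stein inequality gives $\operatorname{Var}M_n\lesssim np^2=o(k)$.

*Long memory.* If $\nu\le2$, then $\rho_n\le n^{2d-1}\to0$. So here $\nu>2$. Write $\bar F(u-\bar y)=f(u)y+\psi(y)$. The function $\psi$ has Lipschitz constant $O(p/u)$ on $\mathbb R$ and, by Assumption 1, $o(p/u)$ on $[-\sqrt u,\sqrt u]$.

By Lemma A.1 and Hölder's inequality, resampling $\xi_r$ changes $\psi(W_{t,0})$ in $L^2$ by $o(p/u)\,a_{t-r}$, uniformly in $t$ and $r$. The Efron–Stein and Minkowski inequalities give
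$$\operatorname{Var}\sum_t\varsigma_t\psi(W_{t,0})=o\big((p/u)^2n^{1+2d}\big)=o(k\rho_n).$$

The linear part is $f(u)\sum_rc_r\xi_r$ with $c_r=\sum_{t>r}\varsigma_ta_{t-r}$. We have $\max|c_r|\lesssim n^d$ and $\sum c_r^2\asymp n^{1+2d}$, where the lower bound comes from $n'<r\le3n'/2$. By Lyapunov's theorem, this part is asymptotically normal with variance $\asymp k\rho_n$. Combining it with the conditional limit above proves the lemma. ∎

**Conclusion.** Suppose $m_n\vee\rho_n\to\infty$. For those $n$ with $k>\sqrt n$ or $m_n\ge\rho_n$, use the interruption test, since $m_n\to\infty$ along them. Along the other $n$ we have $\rho_n\to\infty$, and we reject if $|S_n|>\rho_n^{1/4}$. This proves Theorem 4.2(ii).

Finally, suppose that $m_n\vee\rho_n$ does not tend to $0$. Along a subsequence, one of two cases occurs.

- If $m_n\to m\in(0,\infty]$, the interruption test keeps the total variation distance from any competitor bounded away from $0$.
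- If $m_n\to0$ and $\liminf\rho_n>0$, then eventually $k\le\sqrt n$, and the event $\{|S_n|>1\}$ does the same by Lemma C.3.

This proves the "only if" part of Theorem 4.2(i). ∎
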